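# On the limits of the Devil's staircase: lower spectral radii of a family of pairs of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris and Sidorov showed that, for certain pairs of $2\times2$ matrices, the frequency of $\alpha A_1$ in the fastest-growing products of $A_0$ and $\alpha A_1$ is a Devil's staircase in $\alpha$, locally constant outside a set of Hausdorff dimension zero. We determine the dimensions in which this locking persists for the slowest-growing products. For every pair of real $2\times 2$ matrices with positive lower spectral radius, the optimal frequency is locally constant outside a closed set of dimension zero, and takes at most two irrational values outside that set. In dimension three no locking is forced: every function satisfying the elementary necessary conditions is the lower spectral radius of $\{A_0,\alpha A_1\}$, for all $\alpha>0$, for a suitable pair of rank-two matrices. A version for compact parameter intervals, with frequencies bounded away from $0$ and $1$, holds for invertible $6\times6$ matrices. We also give a pair of $18\times18$ integer matrices whose optimal frequency is $\frac12(1-\log_2\alpha)$ for $\frac12\le\alpha\le2$.

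## 1. Introduction

Long products drawn from a finite set $\mathsf A$ of real $d\times d$ matrices have a largest and a smallest exponential growth rate. The largest is the joint spectral radius. The smallest is the *lower spectral radius*
$$\check\varrho(\mathsf A):=\lim_{n\to\infty}\min\left\{\|A_{i_n}\cdots A_{i_1}\|^{1/n}\colon A_{i_j}\in\mathsf A\right\},$$
which was introduced by L. Gurvits [9]. For either quantity one may ask which products are optimal, and how they respond when the matrices are rescaled.

For the joint spectral radius of $\{A_0,\alpha A_1\}$ this question has a striking answer. Following T. Bousch and J. Mairesse [6], and their own work with K. G. Hare and J. Theys [10], I. D. Morris and N. Sidorov [15] studied non-negative $2\times2$ pairs whose optimal sequences are Sturmian. They proved that the frequency of $A_1$ in these sequences is continuous in $\alpha$, takes each rational value in $(0,1)$ on an interval, and is irrational only on a set of Hausdorff dimension zero. Further Sturmian families were found by O. Jenkinson and M. Pollicott [11] and by P. Laskawiec [12]. E. Breuillard and C. Sert [8] used Sturmian pairs to show that the set of all growth rates of a finite set of matrices need not be a polygon.

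Less is known about minimal growth. J. Bochi and Morris [3] showed that the lower spectral radius can be discontinuous and that it may persistently fail to be attained by a finite product. Morris [14] investigated such failures for a rotation paired with a matrix of rank one. Bochi and M. Rams [4] studied minimising measures for $2\times2$ matrices under a domination hypothesis. To our knowledge it was not known whether the minimising frequency must lock as $\alpha$ varies, or which functions of $\alpha$ can arise as lower spectral radii. In this paper we answer both questions for pairs of real matrices.

Firstly, we show that in dimension three the lower spectral radius is subject to no constraint beyond the obvious ones. A single family of pairs, depending on one angle and one scale factor, realises every positive function that occurs in any dimension. The optimal frequency may be real-analytic and strictly monotone, or it may be a staircase supported on any prescribed Cantor set.

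Secondly, we show that three is the least dimension for such examples. The dimension-zero theorem of [15] has an analogue for the minimal growth of every $2\times2$ pair with $\check\varrho>0$, with no assumption of positivity, domination or Sturmian structure. The main step shows that, unless the minimum is approached by nearly conformal products, it is attained along a uniformly hyperbolic sequence.

Finally, we show that the loss of locking in higher dimensions occurs also for invertible matrices and, separately, for integer matrices. All of our results concern minimal growth. We make no claim about the joint spectral radius in higher dimensions.

## 2. Notation and statement of results

Let $\Sigma_2:=\{0,1\}^{\mathbb N}$ and let $T$ be the shift. A finite word $w$ has length $|w|$, contains $|w|_1$ ones, and if nonempty has *slope* $\varsigma(w):=|w|_1/|w|$. Subwords consist of consecutive symbols. Given a pair $A_0,A_1$ and a number $\alpha>0$, we write
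$$\mathcal A(w):=A_{w_n}\cdots A_{w_1},\qquad \mathcal A_\alpha(w):=\alpha^{|w|_1}\mathcal A(w),$$
and $\mathcal A_\alpha(x,n):=\mathcal A_\alpha(x_1\cdots x_n)$ for $x\in\Sigma_2$. Norms are Euclidean, and $\rho$ denotes the spectral radius.

Put $\check\varrho(\alpha):=\check\varrho(\{A_0,\alpha A_1\})$. We call the pair *non-degenerate* if $\check\varrho(1)>0$, in which case $\check\varrho(\alpha)>0$ for every $\alpha>0$. Its *profile* is then the function $\psi(t):=\log\check\varrho(e^t)$. By submultiplicativity and Gelfand's formula,
$$\psi(t)=\inf_{w}\left(\frac{\log\|\mathcal A(w)\|}{|w|}+\varsigma(w)t\right)=\inf_{w}\left(\frac{\log\rho(\mathcal A(w))}{|w|}+\varsigma(w)t\right),\tag{2.1}$$
where $w$ ranges over the nonempty words.

The *lower $1$-ratio* is
$$\check{\mathfrak r}(\alpha):=\psi'(\log\alpha).$$
Since $\psi$ is concave, $\check{\mathfrak r}$ is defined outside a countable set and is non-increasing. Call $x\in\Sigma_2$ *weakly minimal* at $\alpha$ if $\|\mathcal A_\alpha(x,n)\|^{1/n}\to\check\varrho(\alpha)$. Lemma 3.1 shows that such sequences exist, and that the symbol $1$ has frequency $\check{\mathfrak r}(\alpha)$ in all of them whenever that number is defined. Thus $\check{\mathfrak r}$ is the counterpart of the $1$-ratio function of [15].

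**Definition 2.1.** A function $F\colon\mathbb R\to\mathbb R$ is *admissible* if it is concave, its difference quotients lie in $[0,1]$, and $F(t)-\min\{0,t\}$ is bounded above.

Our main result is the following.

**Theorem 2.2.** *For a function $F\colon\mathbb R\to\mathbb R$ the following are equivalent.*

*(i) $F$ is the profile of a non-degenerate pair of real matrices of some dimension.*

*(ii) $F$ is admissible.*

*(iii) There exist $\lambda>0$ and $\omega\in\mathbb R$ such that, with $a:=\pi\sqrt2$ and $b:=\pi\omega$, $F$ is the profile of*
$$A_0=\lambda\begin{pmatrix}\cos a&-\sin a&0\\ \sin a&\cos a&0\\0&0&0\end{pmatrix},\qquad A_1=\lambda\begin{pmatrix}\cos b&-\sin b&-\sin b\\0&0&0\\ \sin b&\cos b&\cos b\end{pmatrix}.\tag{2.2}$$

*In (iii) one may also arrange that $\rho(\mathcal A_\alpha(w))>\check\varrho(\alpha)^{|w|}$ for every $\alpha>0$ and every nonempty word $w$.*

For instance, some pair of the form (2.2) satisfies
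$$\check\varrho(\alpha)=\frac{\alpha}{1+\alpha},\qquad \check{\mathfrak r}(\alpha)=\frac1{1+\alpha}\qquad\text{for all }\alpha>0.$$
More generally we have:

**Corollary 2.3.** *Every continuous non-increasing function $r\colon(0,\infty)\to[0,1]$ with*
$$\int_0^1(1-r(\alpha))\frac{d\alpha}{\alpha}+\int_1^\infty r(\alpha)\frac{d\alpha}\alpha<\infty$$
*is the lower $1$-ratio of a pair of $3\times3$ matrices. In particular, for every nonempty compact perfect set $E\subset(0,\infty)$ there is such a pair for which $\check{\mathfrak r}$ is continuous, fails to be locally constant precisely on $E$, and is irrational at all but countably many points of $E$.*

The dimension in these statements cannot be reduced.

**Theorem 2.4.** *Let $A_0,A_1$ be any non-degenerate pair of real $2\times2$ matrices. There is a relatively closed set $E\subset(0,\infty)$ of Hausdorff dimension zero outside which $\check{\mathfrak r}$ is defined and locally constant. At most two of the values taken outside $E$ are irrational.*

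An irrational step can occur. For $A_0=\operatorname{diag}(2,\frac12)$ and $A_1=\operatorname{diag}(\frac13,3)$, an example of a kind noted in [6], formula (2.1) gives $\check{\mathfrak r}=\log2/\log6$ on $(\frac16,6)$.

The matrices (2.2) are singular, and $\omega$ is obtained by a Liouville construction. Our last two results remove each of these features in turn.

**Theorem 2.5.** *Let $J$ be a compact interval of positive length and let $0<\eta\le\frac12$. Let $F\colon J\to\mathbb R$ be concave, with difference quotients in $[\eta,1-\eta]$. Then $F$ is the restriction to $J$ of the profile of a pair of invertible real $6\times6$ matrices.*

**Theorem 2.6.** *The pair of $18\times18$ integer matrices constructed in §9 satisfies*
$$\check\varrho(\alpha)=2^{\,1-\frac14(1-\log_2\alpha)^2},\qquad\check{\mathfrak r}(\alpha)=\tfrac12(1-\log_2\alpha)\qquad\left(\tfrac12\le\alpha\le2\right).$$

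Morris and Sidorov left open whether a rational parameter can have irrational $1$-ratio in their principal family. For the lower $1$-ratio of this integer pair, that happens at every rational $\alpha\in(\frac12,2)$ other than $1$.

## 3. Convex analysis and the lower 1-ratio

We begin with the implication (i)$\Rightarrow$(ii) of Theorem 2.2 and the interpretation of $\check{\mathfrak r}$.

**Lemma 3.1.** *The profile of a non-degenerate pair is admissible. Weakly minimal sequences exist at every $\alpha>0$. If $x$ is one of them and $\check{\mathfrak r}(\alpha)$ is defined, then $\varsigma(x_1\cdots x_n)\to\check{\mathfrak r}(\alpha)$.*

*Proof.* By (2.1), $\psi$ is an infimum of affine functions with slopes in $[0,1]$, and the slopes $0$ and $1$ both occur. This gives admissibility.

Choose words $w_k$ with $\|\mathcal A_\alpha(w_k)\|^{1/|w_k|}\to\check\varrho(\alpha)$, and let $x:=w_1^{N_1}w_2^{N_2}\cdots$ with $N_k\ge k|w_{k+1}|$. The prefix of length $n$ consists of complete words $w_k$ followed by $o(n)$ symbols. Submultiplicativity and (2.1) therefore show that $x$ is weakly minimal.

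Now let $x$ be any weakly minimal sequence and put $t=\log\alpha$. For every $h\in\mathbb R$,
$$\psi(t+h)\le\tfrac1n\log\|\mathcal A_\alpha(x,n)\|+h\,\varsigma(x_1\cdots x_n).$$
Each limit point of the slopes is thus a supergradient of $\psi$ at $t$, and equals $\psi'(t)$ when the derivative exists. $\square$

**Lemma 3.2.** *If $F$ is admissible, then $S(\gamma):=\sup_t(F(t)-\gamma t)$ is finite and continuous on $[0,1]$, and*
$$F(t)=\min_{0\le\gamma\le1}\,(S(\gamma)+\gamma t).$$

*Proof.* Since $\min\{0,t\}\le\gamma t$, the function $S$ is bounded above, and clearly $S\ge F(0)$. It is convex and lower semicontinuous on a compact interval, hence continuous. The inequality $F(t)\le S(\gamma)+\gamma t$ holds by definition. It is an equality when $\gamma$ is a supergradient of $F$ at $t$. $\square$

## 4. Resonant angles

For $\omega\in\mathbb R$ and integers $p,q\ge0$ define
$$c_\omega(p,q):=\left|\cos\pi\left(p\omega+q\sqrt2\right)\right|.$$
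We shall prescribe exponentially small values of $c_\omega$ along a sparse sequence, while keeping all its other values under control.

**Proposition 4.1.** *For every $K\ge4$ there is an increasing sequence of odd primes $(n_k)_{k\ge1}$ with the following property. Suppose that $p_k,q_k$ are positive integers and $\delta_k$ are real numbers such that*
$$p_k+q_k=n_k,\qquad p_k\ge\sqrt{n_k},\qquad e^{-Kn_k}\le\delta_k\le e^{-4n_k}.$$
*Then there exists $\omega\in\mathbb R$ such that:*

*(i) $2\delta_k\le c_\omega(p_k,q_k)\le7\delta_k$ for every $k$;*

*(ii) whenever $p,q\ge0$ and $n:=p+q\ge1$, either $c_\omega(p,q)\ge2e^{-4n}$, or $(p,q)$ is an integer multiple of some $(p_k,q_k)$ and $c_\omega(p,q)\ge2\delta_k$.*

*Proof.* Let $\langle z\rangle$ be the distance from $z$ to $\frac12+\mathbb Z$, so that $2\langle z\rangle\le|\cos\pi z|\le\pi\langle z\rangle$. Since $|8m^2-j^2|\ge1$ for integers $j$ and $m\neq0$, we have
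$$\operatorname{dist}\left(m\sqrt2,\tfrac12\mathbb Z\right)\ge\frac1{16|m|}.\tag{4.1}$$
Take $n_0$ sufficiently large in terms of $K$. For $k\ge1$ use Bertrand's postulate to choose a prime $n_k\in[e^{n_{k-1}^2},2e^{n_{k-1}^2}]$.

Starting from $I_0:=[\sqrt2,\sqrt2+e^{-n_0}]$, we construct nested closed intervals $I_k$ of length at least $e^{-(K+1)n_k}$. Given $I_{k-1}$, we have
$$p_k|I_{k-1}|\ge \exp\left(\tfrac12n_{k-1}^2-(K+1)n_{k-1}\right)\ge2.$$
Hence there are an integer $j_k$ and an interval $I_k\subset I_{k-1}$ which is mapped by $\omega\mapsto p_k\omega+q_k\sqrt2$ onto $j_k+\frac12+[\delta_k,2\delta_k]$. Its length $\delta_k/p_k$ satisfies the required bound.

Let $\omega$ belong to every $I_k$. Then
$$p_k\omega+q_k\sqrt2=j_k+\tfrac12+\varepsilon_k,\qquad\delta_k\le\varepsilon_k\le2\delta_k,$$
which proves (i).

To prove (ii), put $z:=p\omega+q\sqrt2$. If $n\le n_0^3$, then $|z-n\sqrt2|\le n_0^3e^{-n_0}$, so (4.1) gives $\langle z\rangle\ge1/(32n)\ge e^{-4n}$. Otherwise choose $k\ge1$ with $n_{k-1}^3<n\le n_k^3$, and put $m:=p_kq-pq_k$.

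Suppose first that $m=0$. Since $n_k$ is prime, $p_k$ and $q_k$ are coprime, so $(p,q)=l(p_k,q_k)$ with $1\le l\le n_k^2$. Then $z\in\frac12\mathbb Z+l\varepsilon_k$ and $l\varepsilon_k\le\frac14$. Hence $\langle z\rangle\ge\delta_k$.

Suppose next that $m\neq0$. We have $|m|\le n_k^4$ and
$$p_kz=m\sqrt2+p\left(j_k+\tfrac12\right)+p\varepsilon_k.$$
By (4.1),
$$p_k\langle z\rangle\ge\operatorname{dist}\left(p_kz,\tfrac12\mathbb Z\right)\ge\frac1{16n_k^4}-2n_k^3e^{-4n_k}\ge\frac1{32n_k^4}.$$
It follows that $\langle z\rangle\ge 1/(32n_k^5)\ge2^{-10}e^{-5n_{k-1}^2}\ge e^{-4n}$, because $n>n_{k-1}^3$. $\square$

## 5. Dimension three: proof of Theorem 2.2

A rotation which nearly carries the image of a projection into its kernel produces very small products. This mechanism is exploited in [14]. Here we use two rotations, so that the strength of the effect can depend on the proportion in which they occur. The third dimension allows the projection to be performed by the change from one matrix to the other.

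*Proof of Theorem 2.2.* Only (ii)$\Rightarrow$(iii) and the final assertion remain to be proved. Let $F$ be admissible and let $S$ be as in Lemma 3.2. The factor $\lambda$ adds $\log\lambda$ to the profile. We may therefore subtract a constant from $F$ so that $-K\le S\le-4$ for some $K$, and take $\lambda=1$.

Let $(n_k)$ be given by Proposition 4.1. Choose $\sqrt{n_k}\le p_k<n_k$ so that $p_k/n_k$ accumulates at every point of $[0,1]$. Put $q_k:=n_k-p_k$ and $\delta_k:=\exp(n_kS(p_k/n_k))$, and take the resulting $\omega$. Since $\delta_k\ge\delta_k^l$ for $l\ge1$, both alternatives in Proposition 4.1(ii) give
$$c_\omega(p,q)\ge2e^{nS(p/n)}\qquad(n=p+q\ge1).\tag{5.1}$$

Let $R(z)$ be the rotation of $\mathbb R^2$ through the angle $\pi z$, and let $\Pi:=\operatorname{diag}(1,0)$. Define linear maps by
$$U_0(x,y)=(x,y,0),\quad U_1(x,y)=(x,0,y),\quad V_0(x,y,z)=(x,y),\quad V_1(x,y,z)=(x,y+z).$$
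Then $A_0=U_0R(\sqrt2)V_0$ and $A_1=U_1R(\omega)V_1$, while
$$V_0U_0=V_1U_1=V_1U_0=I,\qquad V_0U_1=\Pi.$$
In particular $\mathcal A(0^q1^p)=U_1R(p\omega+q\sqrt2)V_0$ for $p,q\ge1$.

A word $w$ containing both symbols is a cyclic permutation of a concatenation of such blocks $0^q1^p$. Since $\Pi R(z)\Pi=\cos(\pi z)\Pi$, the spectral radius of $\mathcal A(w)$ is the product of the numbers $c_\omega(p,q)$ over these blocks.

Let $\alpha=e^t$. By (5.1), a block of length $n$ contributes to $\log\rho(\mathcal A_\alpha(w))$ the amount
$$\log c_\omega(p,q)+pt\ge\log2+n\left(S(p/n)+\tfrac pnt\right)>nF(t).$$
Also $\rho(A_0)=\rho(A_1)=1$ and $F(t)\le\min\{0,t\}-4$. Thus $\log\rho(\mathcal A_\alpha(w))>|w|F(t)$ for every nonempty word, and $\psi\ge F$.

In the other direction, Proposition 4.1(i) applied to the word $0^{q_k}1^{p_k}$ gives
$$\psi(t)\le S(p_k/n_k)+\frac{p_k}{n_k}t+\frac{\log7}{n_k}.$$
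Letting $p_k/n_k$ tend to an arbitrary $\gamma\in[0,1]$ and using Lemma 3.2, we obtain $\psi\le F$. $\square$

*Proof of Corollary 2.3.* The function $F(t):=\int_0^tr(e^s)\,ds$ is admissible, which proves the first statement. For the second, take a non-atomic probability measure $\mu$ with support $E$ and put $r(\alpha):=\mu([\alpha,\infty))$. Each level set of $r$ meets $E$ in at most two points. $\square$

*Remark 5.1.* With the same normalisation, the same calculation shows that $\{R(\sqrt2),\alpha R(\omega),\Pi\}$ has lower spectral radius $e^{F(\log\alpha)}$. Indeed, (5.1) allows $p$ or $q$ to vanish, and each letter $\Pi$ contributes a factor $1\ge e^{F(\log\alpha)}$. Theorem 2.4 therefore does not extend from pairs to triples.

## 6. Dimension two: preliminaries

Throughout this section $A_0$ and $A_1$ are invertible $2\times2$ matrices, and $t=\log\alpha$ is fixed. Constants may depend on the matrices and on $t$. Put $\mathcal B(w):=e^{-|w|\psi(t)}\mathcal A_\alpha(w)$, and define
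$$G(w):=\log\|\mathcal B(w)\|,\qquad\kappa(w):=G(w)-\tfrac12\log|\det\mathcal B(w)|.$$
Both functions are non-negative and subadditive, and $G-\kappa$ is additive. There are arbitrarily long words with $G(w)/|w|$ arbitrarily small. The function $\kappa$ is half the logarithm of the ratio of the singular values, and does not depend on $t$.

We call $t$ *conformal* if there are words $w_k$ with $|w_k|\to\infty$ and $G(w_k)+\kappa(w_k)=o(|w_k|)$. If $t$ is not conformal, there are constants $c,C_0>0$ such that
$$G(w)+\kappa(w)\ge c|w|-C_0\quad\text{for all }w.\tag{6.1}$$

A nearly minimal product may owe its small norm to cancellation between distant factors. The next result shows that under (6.1) such cancellation can be dispensed with.

**Proposition 6.1.** *If $t$ is not conformal, then there exist $x\in\Sigma_2$ and $M>0$ such that $G(w)\le M$ for every subword $w$ of $x$.*

*Proof.* Consider a word $w$ of length $n$. Write $G(i,j)$ and $\kappa(i,j)$ for the values of these functions on $w_{i+1}\cdots w_j$. Our first aim is to find places at which $w$ can be cut with a bounded loss of additivity. None of the constants below depends on $w$.

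Rescale $A_0$ and $A_1$ to have determinant $\pm1$, and let $P_j$ be the rescaled product corresponding to $w_1\cdots w_j$. Choose orthonormal vectors $u,s$ with $\|P_nu\|=e^{\kappa(w)}$ and $\|P_ns\|=e^{-\kappa(w)}$. Define $D_j$ and $h_j$ by
$$\|P_ju\|=e^{D_j+h_j},\qquad\|P_js\|=e^{D_j-h_j}.$$
Then $D_0=D_n=h_0=0$ and $h_n=\kappa(w)$.

The vectors $P_ju$ and $P_js$ span a parallelogram of unit area, so the sine of the angle between them is $e^{-2D_j}$. The functions $v\mapsto\log(\|A_iv\|/\|v\|)$ are Lipschitz on the projective line. Hence, for some constant $C_1$,
$$|h_{j+1}-h_j|\le C_1e^{-2D_j}\le C_1.\tag{6.2}$$
Let $Q_j$ be the matrix with columns $e^{-h_j}P_ju$ and $e^{h_j}P_js$. Then $\|Q_j^{-1}\|=\|Q_j\|\le\sqrt2e^{D_j}$, and
$$P_jP_i^{-1}=Q_j\operatorname{diag}\left(e^{h_j-h_i},e^{h_i-h_j}\right)Q_i^{-1}.$$
Consequently
$$\kappa(i,j)\le|h_j-h_i|+D_i+D_j+\log2.\tag{6.3}$$

Fix $D>0$ with $C_1e^{-2D}\le c/2$, and put $C_2:=2D+\log2$. Choose a set $\mathcal C\subseteq\{0,\dots,n\}$ containing $0$ and $n$ which is maximal subject to two conditions: $D_j\le D$ for all $j\in\mathcal C$, and $h_j$ is non-decreasing along $\mathcal C$.

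If $w$ is cut at points of $\mathcal C$ into $r$ pieces, the terms $|h_j-h_i|$ in (6.3) add up to $\kappa(w)$. Since $G-\kappa$ is additive, we obtain
$$G(w)\ge\sum_{\text{pieces}}G(i,j)-rC_2.\tag{6.4}$$

Now let $i<j$ be consecutive elements of $\mathcal C$. We claim that
$$h_j-h_i\le C_1+\tfrac c2(j-i).$$
We may assume that $h_j>h_i$. Let $l_1$ be the first index after $i$ with $h_{l_1}\ge h_j$, and let $l_0$ be the last index in $[i,l_1)$ with $h_{l_0}\le h_i$. Every $l$ strictly between $l_0$ and $l_1$ has $h_i<h_l<h_j$, and hence $D_l>D$ by the maximality of $\mathcal C$. Summing (6.2) from $l_0$ to $l_1-1$ proves the claim.

Combining the claim with (6.3) and (6.1), and writing $C_3:=C_0+C_1+C_2$, we find that
$$G(i,j)\ge\tfrac c2(j-i)-C_3\quad\text{for consecutive }i<j\text{ in }\mathcal C.\tag{6.5}$$

For the rest of the proof, intervals have their endpoints in $\mathcal C$. Call $[i,j]$ *costly* if $G(i,j)\ge3C_2$, and *clean* if it contains no costly interval. A collection of $r$ costly intervals with disjoint interiors cuts $w$ into at most $2r+1$ pieces. Since $G\ge0$, (6.4) gives for any such collection
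$$G(w)\ge\frac13\sum G(i,j)-C_2.\tag{6.6}$$

We claim that clean intervals can be arbitrarily long as $w$ varies. Suppose instead that their lengths never exceed $N$. Put $i_0:=0$, and let $i_{k+1}$ be the least element of $\mathcal C$ beyond $i_k$ for which $[i_k,i_{k+1}]$ is not clean. This process stops within distance $N$ of $n$.

Let $G_k$ be the largest value of $G$ on a subinterval of $[i_k,i_{k+1}]$, so that $G_k\ge3C_2$. Removing the last gap of $\mathcal C$ from $[i_k,i_{k+1}]$ leaves a clean interval. Applying (6.5) to that gap, we get
$$i_{k+1}-i_k\le N+\tfrac2c(G_k+C_3)\le C_4G_k,$$
where $C_4$ does not depend on $w$. By (6.6), every word of length $n$ then satisfies
$$G(w)\ge\frac{n-N}{3C_4}-C_2.$$
This contradicts the existence of long words with $G(w)/|w|$ arbitrarily small, and the claim follows.

Within a clean interval, (6.5) bounds the gaps of $\mathcal C$ by $\Delta:=2(3C_2+C_3)/c$. By subadditivity, every subword lying in a clean interval has
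$$G\le M:=3C_2+2\Delta\max\{G(0),G(1)\}.$$
Compactness of $\Sigma_2$ now yields $x$. $\square$

We next approximate $\psi(t)$ by short periodic words. The ingredients are standard: the construction of the stable direction of a uniformly hyperbolic cocycle [16], the Mañé lemma of ergodic optimisation (see [5]), and a counting argument of X. Bressaud and A. Quas [7]. The last of these was applied to the joint spectral radius in [13]. We include the details.

**Proposition 6.2.** *If $t$ is not conformal, then there exist $\theta\in(0,1)$ and nonempty words $w_m$ such that, as $m\to\infty$,*
$$|w_m|\le e^{o(m)},\qquad\frac1{|w_m|}\log\rho(\mathcal A_\alpha(w_m))\le\psi(t)+O(\theta^m).$$

*Proof.* Let $x$ and $M$ be as in Proposition 6.1. By (6.1), every subword $w$ of $x$ satisfies
$$\tfrac12\log|\det\mathcal B(w)|=G(w)-\kappa(w)\le2M+C_0-c|w|.$$
For a suitable $k$, therefore, $x$ belongs to the subshift $Y$ consisting of those sequences all of whose subwords $w$ of length $k$ have $|\det\mathcal B(w)|\le\frac12$.

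Write $\mathcal B(y,n):=\mathcal B(y_1\cdots y_n)$. All these matrices have norm at least $1$. Hence the ratio of the smaller to the larger singular value of $\mathcal B(y,n)$ is $O(\theta^n)$ uniformly on $Y$, where $\theta:=2^{-1/k}$.

Let $s_n(y)$ be a least expanded direction of $\mathcal B(y,n)$. Every unit vector $v$ satisfies
$$|\sin\angle(v,s_n(y))|\le\frac{\|\mathcal B(y,n)v\|}{\|\mathcal B(y,n)\|}.$$
Taking $v$ along $s_{n+1}(y)$ shows that $s_n(y)$ converges to a direction $s(y)$, with error $O(\theta^n)$. Applying the same inequality at $Ty$ to the direction $\mathcal B(y,1)s_{n+1}(y)$ shows that $\mathcal B(y,1)s(y)=s(Ty)$. If $y=w^\infty\in Y$, the eigenvalues of $\mathcal B(w)$ have distinct moduli, and the inequality identifies $s(y)$ with the eigendirection of the smaller one.

Representing $s(y)$ by a unit vector, define
$$f(y):=\log|\det\mathcal B(y,1)|-\log\|\mathcal B(y,1)s(y)\|,\qquad f_n:=\sum_{j=0}^{n-1}f\circ T^j.$$
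The function $f$ is *$\theta$-Hölder*, by which we mean that its values differ by $O(\theta^n)$ at sequences sharing their first $n$ symbols. The invariance of $s$ gives
$$f_n(y)\le G(y_1\cdots y_n),\qquad f_{|w|}(w^\infty)=\log\rho(\mathcal B(w))\ge0\quad\text{if }w^\infty\in Y.\tag{6.7}$$

The sums $f_n$ are uniformly bounded below on $Y$. Indeed, suppose that $i<j$ and that $T^iy$ and $T^jy$ begin with the same $k$ symbols. Then $(y_{i+1}\cdots y_j)^\infty\in Y$, so (6.7) and the Hölder property bound $f_{j-i}(T^iy)$ below by a constant. By repeatedly jumping to the last occurrence of the current word of length $k$, we can divide any orbit segment into at most $2^k$ such stretches and at most $2^k$ single steps.

It follows that
$$W(y):=\inf\{f_{|w|}(wy)\colon wy\in Y\},$$
where the empty word is allowed, is a bounded function on $Y$. It is $\theta$-Hölder, because sequences in $Y$ sharing their first $k$ symbols admit the same words $w$. It also satisfies $W(Ty)\le W(y)+f(y)$. Thus
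$$g:=f+W-W\circ T$$
is non-negative and $\theta$-Hölder. By (6.7) the series $\sum_ng(T^nx)$ has bounded partial sums. Hence $g$ vanishes on the set $X$ of limit points of the orbit of $x$, which is a nonempty subshift of $Y$.

Let $N(m)$ be the number of words of length $m$ occurring in $X$. By submultiplicativity there is $h\ge0$ with $e^{hm}\le N(m)=e^{hm+o(m)}$. Form a directed graph on these words, joining $u$ to $v$ when $uv$ occurs in $X$.

Suppose that this graph has no cycle of length at most $r$. Then a path with $r$ vertices has distinct vertices, and its vertex set spans an acyclic subgraph. The path is therefore determined by its vertex set. It follows that
$$e^{hmr}\le N(mr)\le\binom{N(m)}r\le\left(\frac{eN(m)}r\right)^r,$$
so $r\le eN(m)e^{-hm}=e^{o(m)}$.

Concatenate the vertices of a shortest cycle to obtain $w_m$. Then $|w_m|\le e^{o(m)}$, and every subword of $w_m^\infty$ of length $m$ occurs in $X$. For $m\ge k$ the orbit of $w_m^\infty$ lies in $Y$, and $g=O(\theta^m)$ along it. The sums of $f$ and $g$ around this orbit agree, so (6.7) completes the proof. $\square$

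## 7. Dimension two: proof of Theorem 2.4

Let $\nu:=-\psi''$, which is a positive measure of total mass at most $1$, and let $E_0$ be its support. Outside $E_0$ the function $\psi$ is locally affine. We shall prove the theorem with $E:=\exp E_0$.

Note that any given value of $\psi'$ is attained at no more than two points of $E_0$. This is because a level set of $\psi'$ is an interval whose interior is disjoint from $E_0$.

Suppose first that $A_1$ is singular, and write $A_1=ab^{\mathsf T}$. Every word containing $1$ is a cyclic permutation of a concatenation of blocks $0^q1$. Its spectral radius is the product of the corresponding numbers $|b^{\mathsf T}A_0^qa|$. By (2.1), $\psi$ is an infimum of affine functions whose slopes lie in the compact set $\{0\}\cup\{1/n\colon n\ge1\}$. Wherever $\psi'$ exists it belongs to this set. Hence $E_0$ is countable and the theorem follows. The case of singular $A_0$ is symmetric.

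Now let both matrices be invertible. Let $Z\subseteq[0,1]$ be the set of limits of $\varsigma(w_k)$ along sequences with $|w_k|\to\infty$ and $\kappa(w_k)=o(|w_k|)$. Put
$$\ell_\gamma(t):=\frac{1-\gamma}2\log|\det A_0|+\frac\gamma2\log|\det A_1|+\gamma t.$$
By (2.1), $\psi\le\ell_\gamma$ for every $\gamma$ in the closure of $Z$.

If $t$ is conformal, then $\psi(t)=\ell_\gamma(t)$ for some $\gamma\in Z$. Since $\ell_\gamma(t)$ is affine in $\gamma$, equality also holds for one of $\gamma_-:=\inf Z$ and $\gamma_+:=\sup Z$. Therefore $\psi'(t)\in\{\gamma_-,\gamma_+\}$ at every conformal point of differentiability. If $Z$ is empty there are no conformal points, and $\gamma_\pm$ should be omitted below.

Fix $s\in(0,1)$. Let $E_s$ be the set of $t$ such that $\nu([t-h,t+h])>h^s$ for arbitrarily small $h>0$. We claim that
$$\psi'(t)\text{ exists and belongs to }\mathbb Q\cup\{\gamma_-,\gamma_+\}\quad\text{for every }t\notin E_s.\tag{7.1}$$

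Let $t\notin E_s$. Then $\nu(\{t\})=0$, so $\gamma:=\psi'(t)$ exists, and for all small $h>0$,
$$\psi(t\pm h)\ge\psi(t)\pm\gamma h-h^{1+s}.$$
We may assume that $t$ is not conformal. Take $w_m$ from Proposition 6.2 and put $\gamma_m:=\varsigma(w_m)$. By (2.1),
$$\psi(t\pm h)\le\psi(t)\pm\gamma_mh+O(\theta^m).$$
Comparing these inequalities at $h=\theta^{m/2}$ gives $|\gamma_m-\gamma|=O(\theta^{sm/2})$.

The denominators of $\gamma_m$ and $\gamma_{m+1}$ are at most $e^{o(m)}$, so these fractions either coincide or differ by at least $e^{-o(m)}$. The sequence $(\gamma_m)$ is therefore eventually constant, and $\gamma$ is rational. This proves (7.1).

Since $E_s\subseteq E_0$, (7.1) gives the assertion about the values of $\check{\mathfrak r}$. It also shows that $E_0\setminus E_s$ is countable.

Finally, for any $\delta>0$ the Vitali covering lemma provides disjoint intervals $[t_i-h_i,t_i+h_i]$ with $h_i<\delta$ and $\nu$-measure greater than $h_i^s$, whose fivefold enlargements cover $E_s$. We have
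$$\sum_i(10h_i)^s\le10^s\nu(\mathbb R)\le10^s.$$
Hence $\dim_HE_0\le s$. As $s$ was arbitrary, $E_0$ and $E$ have Hausdorff dimension zero. $\square$

## 8. Invertible matrices

To prove Theorem 2.5 we replace the projection by an invertible map whose powers converge to a projection. This creates additional terms in every product. We prevent them from cancelling the main term by working with maps which preserve a cone.

Let $\mathcal V$ be the three-dimensional space of real symmetric $2\times2$ matrices. Define operators on $\mathcal V$ by
$$Q(z)X:=R(z)XR(z)^{\mathsf T},\qquad PX:=\frac{\Pi\,(Q(\sqrt2)X)\,\Pi}{\cos^2(\pi\sqrt2)},\qquad H:=(1-\varepsilon)P+\varepsilon I,$$
where $0<\varepsilon\le\frac12$ will be chosen later. All three preserve the cone of positive semidefinite matrices.

The operator $P$ is an idempotent of rank one, and
$$PQ(m\omega)P=\frac{c_\omega(m,1)^2}{\cos^2(\pi\sqrt2)}\,P.$$
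The operator $H$ has eigenvalues $1,\varepsilon,\varepsilon$, and $H^N=(1-\varepsilon^N)P+\varepsilon^NI$.

Adding a cone-preserving map to a cone-preserving map cannot decrease its spectral radius. Hence, for positive integers $m_j$ and $N_j$,
$$\rho\Big(\prod_jH^{N_j}Q(m_j\omega)\Big)\ge\prod_j\tfrac12c_\omega(m_j,1)^2.\tag{8.1}$$
On the other hand, the coefficients of the characteristic polynomial of $H^NQ(m\omega)$ differ by $O(\varepsilon^N)$ from those of the rank-one operator $PQ(m\omega)$. Thus, for an absolute constant $C$,
$$\rho(H^NQ(m\omega))\le C\left(c_\omega(m,1)^2+\varepsilon^{N/3}\right).\tag{8.2}$$

*Proof of Theorem 2.5.* For $0\le\gamma\le1$ put $S(\gamma):=\max_{t\in J}(F(t)-\gamma t)$. This function is continuous. For $t\in J$ we have $F(t)\le S(\gamma)+\gamma t$, with equality for some $\gamma\in[\eta,1-\eta]$. Define
$$\tau:=1+\max_{t\in J}|F(t)-t|,\quad C_*:=\tfrac2\eta\left(\tau+\max|S|\right),\quad L:=16+C_*+\max|F|,\quad K:=L+C_*.$$

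Let $(n_k)$ be given by Proposition 4.1 and put $m_k:=n_k-1$. Choose positive integers $N_k$ so that the numbers $\gamma_k:=N_k/(m_k+N_k)$ lie in $[\frac\eta2,1-\frac\eta2]$ and accumulate at every point of $[\eta,1-\eta]$. Put $\Phi_k:=(m_k+N_k)S(\gamma_k)$, and define $\delta_k^\pm>0$ by
$$2\log\delta_k^\pm=\Phi_k-Lm_k\mp\tau N_k.$$

Since $|\Phi_k|+\tau N_k\le C_*m_k$, we have $e^{-Kn_k}\le\delta_k^\pm\le e^{-4n_k}$. Apply Proposition 4.1 twice, with $(p_k,q_k)=(m_k,1)$, to obtain angles $\omega_\pm$. Write $c_\pm(m):=c_{\omega_\pm}(m,1)$. Then $2\delta_k^\pm\le c_\pm(m_k)\le7\delta_k^\pm$, while $\frac12c_\pm(m)^2\ge e^{-16m}$ for every other $m\ge1$.

Take $\varepsilon:=e^{-24K/\eta}$ and define invertible operators on $\mathcal V\oplus\mathcal V$ by
$$A_0:=e^L\left(Q(\omega_+)\oplus Q(\omega_-)\right),\qquad A_1:=e^\tau H\oplus e^{-\tau}H.$$

Since $N_k\ge\eta n_k/4$, we have $\varepsilon^{N_k/3}\le(\delta_k^\pm)^2$. Applying (8.2) to each summand gives
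$$\rho\left(\mathcal A(0^{m_k}1^{N_k})\right)\le50Ce^{\Phi_k}.$$
It follows from (2.1) that $\psi\le F$ on $J$.

For the reverse inequality, fix $t=\log\alpha\in J$ and choose $\beta\in[0,1]$ with $(2\beta-1)\tau=F(t)-t$. The powers of a single letter cause no difficulty, because $L\ge F(t)$ and $\tau+t\ge F(t)$. Any other word $w$ is a cyclic permutation of a concatenation of blocks $0^m1^N$.

The logarithm of $\rho(\mathcal A_\alpha(w))$ is at least the average of the corresponding logarithms on the two summands, taken with weights $\beta$ and $1-\beta$. By (8.1), each block contributes to this average at least $NF(t)+\Lambda(m)$, where
$$\Lambda(m):=Lm+\beta\log\left(\tfrac12c_+(m)^2\right)+(1-\beta)\log\left(\tfrac12c_-(m)^2\right).$$
If $m$ is none of the $m_k$, then $\Lambda(m)\ge(L-16)m\ge mF(t)$. If $m=m_k$, then
$$\Lambda(m_k)\ge\Phi_k-(2\beta-1)\tau N_k=(m_k+N_k)\left(S(\gamma_k)+\gamma_kt\right)-N_kF(t)\ge m_kF(t).$$
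Hence $\log\rho(\mathcal A_\alpha(w))\ge|w|F(t)$ for every word, and $\psi(t)\ge F(t)$. $\square$

## 9. Explicit formulae

In this section the resonances are replaced by exact solutions of a quadratic equation. The use of a singular matrix to divide a product into independent trials is familiar from undecidability proofs such as [2].

Let $\mathcal W$ be the space of functions of $(p,q,r)\in\mathbb Z^3$ with basis
$$1,\quad p,\quad q,\quad r,\quad pq-r^2,\quad2^{-r}.$$
It is invariant under the operators $T_p,T_q,T_r$ which increase the indicated argument by $1$. Put
$$h_0:=2(pq-r^2)+2^{-r},$$
and let $\Gamma$ be the rank-one operator $h\mapsto h(0,0,0)h_0$. In the given basis these four operators have entries in $\frac12\mathbb Z$.

Consider the following labelled graph on three states $a,b,c$.

| Edge | $a\to a$ | $b\to a$ | $c\to a$ | $a\to b$ | $b\to c$ | $c\to c$ |
|---|---|---|---|---|---|---|
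| Symbol | $0$ | $0$ | $0$ | $1$ | $1$ | $1$ |
| Operator | $T_q$ | $T_r$ | $\Gamma$ | $I$ | $I$ | $T_p$ |

Take one copy of $\mathcal W$ for each state. Let $A_i$ carry each copy along its outgoing edge with symbol $i$, applying the listed operator. In block form,
$$A_0=\begin{pmatrix}T_q&T_r&\Gamma\\0&0&0\\0&0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}0&0&0\\I&0&0\\0&I&T_p\end{pmatrix}.$$
The integer pair of Theorem 2.6 is $2A_0,2A_1$.

*Proof of Theorem 2.6.* Define
$$F(t):=\min_{0\le\gamma\le1}\left(\gamma t-\gamma(1-\gamma)\log2\right),$$
and note that $F(t)\le\min\{0,t\}$. We shall show that $F$ is the profile of $A_0,A_1$.

For every nonempty word $w$, reading $ww$ sends all three states to one state. Hence $w$ labels a unique closed path, and $\rho(\mathcal A(w))$ is the spectral radius of the product of the operators along that path. If the path avoids the edge $c\to a$, this product is a translation by a non-negative vector and has spectral radius $1$. In that case $\log\rho(\mathcal A_\alpha(w))\ge|w|F(t)$, where $\alpha=e^t$.

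Otherwise, cut the closed path after each use of the edge $c\to a$. Suppose that a resulting segment uses $T_p,T_q,T_r$ exactly $p,q,r$ times, and put $n:=p+q+2r$. The segment has length $n+3$, contains $p+r+2$ ones, and contributes the factor $|h_0(p,q,r)|$ to $\rho(\mathcal A(w))$.

Since $2t\ge3F(t)$, the inequality $\psi\ge F$ will follow once we show that
$$\log|h_0(p,q,r)|+(p+r)t\ge nF(t).\tag{9.1}$$
If $pq\ne r^2$, or if $n=0$, then $|h_0(p,q,r)|\ge1$ and (9.1) is immediate. In the remaining case $pq=r^2$, so $(p+r)(q+r)=rn$. Putting $\gamma:=(p+r)/n$, we have $r=n\gamma(1-\gamma)$. The left side of (9.1) is then exactly
$$n\left(\gamma t-\gamma(1-\gamma)\log2\right),$$
which is at least $nF(t)$.

Conversely, every triple of non-negative integers occurs for some segment, and each segment is itself a closed path. The triples $(p,q,r)=(x^2,y^2,xy)$ give $\gamma=x/(x+y)$, so we may let $n\to\infty$ while $\gamma$ approaches any point of $[0,1]$. Hence $\psi\le F$.

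For $\frac12\le\alpha\le2$ the minimum defining $F$ is attained only at $\gamma=\frac12(1-\log_2\alpha)$, and its value is $-\frac14(1-\log_2\alpha)^2\log2$. Multiplying both matrices by $2$ gives the stated formulae. $\square$

*Remark 9.1.* We do not know whether the dimension in Theorem 2.5 can be lowered to three. Nor do we know whether Theorem 2.2 has an analogue for entrywise non-negative matrices, since all our constructions use cancellation between entries of opposite sign. For general background on the optimisation of Lyapunov exponents we refer to [1].
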